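# EQUILIBRIUM PROGRAMMING: A SHORT CONVERGENCE PROOF FOR THE FORECAST METHOD

Claude

*Autonomous unpublished manuscript*

A short proof is given of Antipin's convergence theorem for the forecast-type gradient method. The problem is assumed to be convex, antisymmetric, and Lipschitz and to have Lagrange multipliers, and the forecast multipliers are assumed to be bounded. The admissible step is enlarged by a factor of $\sqrt2$. An example shows that the bound cannot be placed on the corrected multipliers instead, as it is in the printed theorem, without a further restriction on the step. Such a restriction is found.

## 1. INTRODUCTION

Antipin [1] proposed a gradient method with a forecast step for equilibrium problems with functional constraints and proved that it converges monotonically in norm [1, Theorem 1]. Proximal methods with a forecast are studied in [2, 3]. The proof in [1] follows the primal variables and the multipliers separately, through four variational inequalities and a long sequence of additions and regroupings.

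The method is a relative of Korpelevich's extragradient method [4]. Her theorem does not apply directly: the forecast is computed block by block, and under nonlinear constraints the operator involved is not Lipschitz. In this paper, the four formulas of the method are written as two projections onto one set, and the descent inequality is read off from the distances to a single point. The ingredients are two properties with one-line proofs. The descent inequality is of a known type (see [4], [5, Lemma 3.1], and the four-point lemma in the appendix of [6]), and the final passage to the limit is classical. What we contribute is the reduction and the short derivation. No result of these papers is used.

One hypothesis requires comment. The statement in [1] bounds the corrected multipliers $p^n$ by a constant $C$, whereas its proof, in deriving formula (5.14) there, applies this bound to the forecast multipliers $\bar p^n$. Theorem 1 below takes the hypothesis in the form in which it is used. This is unavoidable, since the literal statement is false (Example 1). Theorem 2 recovers the literal version under a different step restriction. Section 5 is devoted to these matters and is not needed for the main proof.

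## 2. FORMULATION OF THE PROBLEM

Let $\Omega^*$ denote the set of points satisfying

$$v^*\in\operatorname{Argmin}\{\Phi(v^*,w)\mid g(w)\le0,\ w\in\Omega\}.\tag{2.1}$$

Here $\Omega\subset\mathbb R^d$ is closed and convex. The functions $\Phi(v,\cdot)$, $v\in\Omega$, and the components of $g=(g_1,\dots,g_m)$ are convex and differentiable. Write $F(w)=\nabla_w\Phi(w,w)$ for the gradient in the second argument, evaluated on the diagonal, and $G(w)$ for the matrix with columns $\nabla g_i(w)$. Vectors carry the Euclidean norm and matrices the operator norm. For $v,w\in\Omega$, we assume that

$$|F(w)-F(v)|\le a|w-v|,\quad |G(w)-G(v)|\le b|w-v|,\quad |g(w)-g(v)|\le c|w-v|.\tag{2.2}$$

We also assume antisymmetry relative to equilibrium:

$$\Phi(w,w)-\Phi(w,v^*)\ge\Phi(v^*,w)-\Phi(v^*,v^*)\qquad\forall w\in\Omega,\ \forall v^*\in\Omega^*.\tag{2.3}$$

This is condition (3.8) of [1] on $\Omega$. The alternative condition (3.7) of [1] implies it.

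Put $L(v,w,p)=\Phi(v,w)+\langle p,g(w)\rangle$ and $Z=\Omega\times\mathbb R^m_+$. Let $Z^*$ be the set of pairs $z^*=(v^*,p^*)\in Z$ that are saddle points of $L(v^*,\cdot,\cdot)$, that is,

$$L(v^*,v^*,p)\le L(v^*,w,p^*)\qquad\forall(w,p)\in Z.\tag{2.4}$$

For such a pair, $v^*\in\Omega^*$. Indeed, $w=v^*$ gives $g(v^*)\le0$, and $p=0$ gives optimality.

Our last assumption is that $Z^*\ne\varnothing$. It holds if $\Omega^*\ne\varnothing$ and the constraints are regular, for example under the Slater condition. Regularity is a standing assumption of [1, Section 5] as well.

Let $\pi$ be the projection onto $Z$, and let

$$T(w,p)=\bigl(F(w)+G(w)p,\ -g(w)\bigr).$$

For any $\alpha>0$, the first-order conditions for a convex-concave saddle point read

$$z^*\in Z^*\iff z^*=\pi\bigl(z^*-\alpha T(z^*)\bigr).\tag{2.5}$$

## 3. BASIC INEQUALITIES

**Property 1.** *If $z\in Z$ and $z^*\in Z^*$, then $\langle T(z),z-z^*\rangle\ge0$.*

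**Proof.** Let $z=(w,p)$. Since $L(w,\cdot,\cdot)$ is convex in its first variable and affine in its second, we have, using next (2.3) and then (2.4),

$$\langle T(z),z-z^*\rangle\ge L(w,w,p^*)-L(w,v^*,p)\ge L(v^*,w,p^*)-L(v^*,v^*,p)\ge0.\qquad\square$$

**Property 2.** *For any points $A,B\in\mathbb R^{d+m}$ and $x\in Z$,*

$$|\pi A-x|^2\le|A-x|^2-|A-\pi A|^2,\tag{3.1}$$

$$|A-\pi B|^2\le|A-x|^2+|A-B|^2.\tag{3.2}$$

**Proof.** The projection $y=\pi B$ satisfies $\langle B-y,x-y\rangle\le0$. Hence

$$|A-y|^2-|A-x|^2=2\langle A-y,x-y\rangle-|x-y|^2\le2\langle A-B,x-y\rangle-|x-y|^2.$$

For $B=A$ this is (3.1). For any $B$, the right side is at most $|A-B|^2$. $\square$

Both are standard facts of convex analysis in substance. With $x=\pi A$, (3.2) is the gradient inequality for the squared distance to $Z$.

## 4. CONVERGENCE OF THE FORECAST METHOD

With $\pi_\Omega$ and $\pi_+$ denoting the projections onto $\Omega$ and $\mathbb R^m_+$, the method of [1] is

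$$\begin{aligned}
\bar p^n&=\pi_+\bigl(p^n+\alpha g(v^n)\bigr),&
\bar u^n&=\pi_\Omega\bigl(v^n-\alpha(F(v^n)+G(v^n)\bar p^n)\bigr),\\
p^{n+1}&=\pi_+\bigl(p^n+\alpha g(\bar u^n)\bigr),&
v^{n+1}&=\pi_\Omega\bigl(v^n-\alpha(F(\bar u^n)+G(\bar u^n)\bar p^n)\bigr).
\end{aligned}\tag{4.1}$$

Put $z^n=(v^n,p^n)$ and $\bar z^n=(\bar u^n,\bar p^n)$. We take $z^0\in Z$; any other starting point enters $Z$ after one iteration.

The second block of $T$ does not depend on the multiplier. Therefore, the first row of (4.1) is a single projection, with $T$ evaluated at the mixed point $(v^n,\bar p^n)$. The whole method becomes

$$\begin{aligned}
\bar z^n&=\pi B,& B&=z^n-\alpha T(v^n,\bar p^n),\\
z^{n+1}&=\pi A,& A&=z^n-\alpha T(\bar u^n,\bar p^n).
\end{aligned}\tag{4.2}$$

**Theorem 1.** *Suppose that the assumptions of Section 2 hold, that $|\bar p^n|\le C$ for all $n$, and that the step $\alpha>0$ satisfies*

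$$\theta:=\alpha^2\bigl((a+bC)^2+c^2\bigr)<1.$$

*Then $|z^n-z^*|$ is nonincreasing for every $z^*\in Z^*$, and $z^n$ converges to a point of $Z^*$. In particular, $v^n$ converges to a solution of (2.1).*

The theorem in [1] requires $\theta<1/2$. As in [1, (5.29)], monotonicity refers to the pair $(v^n,p^n)$.

**Proof.** The points $A$ and $B$ contain the same multiplier $\bar p^n$, so (2.2) gives

$$|A-B|^2\le\theta|\bar u^n-v^n|^2\le\theta|z^n-\bar z^n|^2.\tag{4.3}$$

For any $z^*\in Z^*$,

$$\begin{aligned}
|z^{n+1}-z^*|^2&\le|A-z^*|^2-|A-z^{n+1}|^2\\
&\le|A-z^*|^2-|A-\bar z^n|^2+|A-B|^2\\
&\le|z^n-z^*|^2-(1-\theta)|z^n-\bar z^n|^2.
\end{aligned}\tag{4.4}$$

The first line is (3.1), and the second is (3.2) with $x=z^{n+1}$. The third follows from (4.3) and Property 1, because moving $x$ from $z^n$ to $A$ changes the affine function $|x-z^*|^2-|x-\bar z^n|^2$ by $-2\alpha\langle T(\bar z^n),\bar z^n-z^*\rangle\le0$.

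Thus $|z^n-z^*|$ is nonincreasing, and $z^n-\bar z^n\to0$. Let $z'$ be a limit point of the bounded sequence $z^n$. Along the corresponding subsequence, the first row of (4.2) tends to $z'=\pi(z'-\alpha T(z'))$, so $z'\in Z^*$ by (2.5). Then $|z^n-z'|$ is nonincreasing and has a subsequence tending to zero. Hence $z^n\to z'$. $\square$

## 5. EXAMPLES AND THE BOUND ON THE MULTIPLIERS

We first note that a suitable $C$ can be found from the initial data. Fix $z^*\in Z^*$, put $R=|z^0-z^*|$ and $C=|p^*|+\sqrt2R$, and choose $\alpha$ so that $\theta<1$. Then $\alpha c<1$. If $|z^n-z^*|\le R$, then (2.5) and the nonexpansiveness of $\pi_+$ give

$$|\bar p^n-p^*|\le|p^n-p^*|+\alpha c|v^n-v^*|\le\sqrt2R.$$

So $|\bar p^n|\le C$, inequality (4.4) holds at this step, and $|z^{n+1}-z^*|\le R$. By induction, the bound in Theorem 1 holds automatically for this choice of $C$ and $\alpha$.

The next example shows that $p^n$ cannot replace $\bar p^n$ in the hypothesis, even for $\theta<1/2$.

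**Example 1.** Let $\Omega=\mathbb R$, $0<\varepsilon<1$, $c=2/3$, $q=c(1-\varepsilon)$, and $a=1-2cq>0$. Take

$$\Phi(v,w)=\frac a2w^2+cqw,\qquad
g(w)=c\cdot\begin{cases}-w,&w\le0,\\ w^2/\varepsilon-w,&0\le w\le\varepsilon,\\ w-\varepsilon,&w\ge\varepsilon.\end{cases}$$

Both functions are convex and differentiable in $w$. Condition (2.2) holds with these $a,c$ and with $b=2c/\varepsilon$. Conditions (3.7) and (3.8) of [1] hold with equality, since $\Phi$ does not depend on $v$. The feasible set is $[0,\varepsilon]$, the Slater condition holds, and the only solution is $v^*=0$.

For $\alpha=1$, $v^0=1$, and $p^0=0$, formulas (4.1) give

$$\bar p^0=q,\qquad \bar u^0=1-(a+cq+cq)=0,\qquad p^1=0,\qquad v^1=1-(cq-cq)=1.$$

Thus $p^n=0$ for all $n$, while $v^n$ stays at the infeasible point $1$.

Now take $\varepsilon=1/10$, so that $a=1/5$ and $b=40/3$, and take $C=1/1000$. Then $|p^n|\le C$ and

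$$\alpha^2\bigl((a+bC)^2+c^2\bigr)=\frac{2756}{5625}<\frac12.$$

All the printed hypotheses of [1, Theorem 1] are met, and its conclusion fails.

A bound on $p^n$ does suffice if the step restriction is changed.

**Theorem 2.** *Suppose that the assumptions of Section 2 hold, that $|p^n|\le C$ for all $n$, and that the step $\alpha>0$ satisfies*

$$\theta:=\alpha(a+bC)+2\alpha^2c^2<1.\tag{5.1}$$

*Then the conclusions of Theorem 1 hold.*

**Proof.** It is enough to show that $|A-B|^2\le\theta|z^n-\bar z^n|^2$, since the proof of Theorem 1 uses $C$ and $\theta$ only through this inequality.

We may work in the affine hull of $\Omega$. Projecting the gradients onto its direction space changes neither the iterates nor $Z^*$, and preserves (2.2). Then $|G(w)|\le c$ on $\Omega$: at interior points by the Lipschitz condition on $g$, and elsewhere by continuity.

Put $K=a+bC$, $s=|\bar u^n-v^n|$, and $t=|\bar p^n-p^n|$. Let $p'$ be whichever of $p^n,p^{n+1}$ is nearer to $\bar p^n$, and let $\mu=|\bar p^n-p'|$. Then $\mu\le t$ and $\mu\le|\bar p^n-p^{n+1}|\le\alpha cs$, so $2\mu^2\le\alpha^2c^2s^2+t^2$. Splitting $\bar p^n=p'+(\bar p^n-p')$, we obtain

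$$|(G(\bar u^n)-G(v^n))\bar p^n|\le bCs+2c\mu.$$

By the Cauchy–Schwarz inequality and $\theta<1$,

$$\begin{aligned}
|A-B|^2&\le(\alpha Ks+2\alpha c\mu)^2+\alpha^2c^2s^2\le\theta(\alpha Ks^2+2\mu^2)+\alpha^2c^2s^2\\
&\le(\alpha K+2\alpha^2c^2)s^2+\theta t^2=\theta|z^n-\bar z^n|^2.\qquad\square
\end{aligned}$$

The constant $1$ in (5.1) cannot be increased. In Example 1 with $C=0$, the left side equals $1+2c^2\varepsilon$, and $\varepsilon$ is arbitrarily small. The familiar rotation example shows that the step range in Theorem 1 is also sharp.

**Example 2.** Let $\Omega=\mathbb R^2$, $g\equiv-1$, $p^0=0$, and $\Phi(v,w)=\langle Sv,w\rangle$, where $S$ is the rotation through a right angle. The assumptions of Section 2 hold with $a=1$ and $b=c=0$, and $\bar p^n=0$ for all $n$. For $\alpha=1$ we have $\theta=1$ and $v^{n+1}=-Sv^n$. This sequence does not converge unless $v^0=0$.

## 6. GEOMETRIC INTERPRETATION

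The chain (4.4) looks at an iteration from the unprojected point $A$. The new iterate is the point of $Z$ nearest to $A$. By (3.2), the forecast is almost as near, with an error of at most $|A-B|^2$ in squared distance, so it can stand in for the new iterate. Antisymmetry then allows the viewpoint to be moved from $A$ back to $z^n$. This gains $|z^n-\bar z^n|^2$, which pays for the error when $\theta<1$.

The usual derivations of extragradient estimates add the projection inequalities, regroup the scalar products, and convert them to squares by repeated use of the three-point identity (see [1] and, for a recent account, [7]). In (4.4) there is nothing to regroup, and the distances $|z^{n+1}-z^n|$ and $|z^{n+1}-\bar z^n|$ never appear. The deviation estimates (5.14) and (5.15) of [1], its separate calculation for the multipliers, and its summation over iterations are all unnecessary for Theorem 1.
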